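# The sum theorem for maximal monotone operators in reflexive spaces with a basis: an independence result

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note shows that ZFC, if consistent, does not decide whether Rockafellar's sum theorem holds in some non-normable reflexive locally convex space with a Schauder basis. Under Jensen's principle $\diamondsuit$ we construct an infinite-dimensional complete Montel space with an unconditional basis in which the sum theorem holds for all maximal monotone operators, and in which every proper lower semicontinuous convex function has a maximal monotone subdifferential. Under the Open Coloring Axiom and Martin's Axiom $\mathrm{MA}_{\aleph_1}$, every barreled space with a Schauder basis that satisfies the sum theorem is normable.

**Keywords** maximal monotone operator, sum theorem, Montel space, Schauder basis, independence

**Mathematics Subject Classification (2020)** 47H05, 46A11, 46A35, 03E35.

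## 1 Preliminaries

The aim of this article is to find out whether weak compactness can carry the full sum theorem beyond normed spaces. Say that a locally convex space $X$ has the *sum property* if $A+B$ is maximal monotone whenever $A,B:X\rightrightarrows X^*$ are maximal monotone and $D(A)\cap\operatorname{int}D(B)\neq\emptyset$.

Rockafellar [12] proved that reflexive Banach spaces have the sum property. Yang [17] showed that it can fail in nonreflexive Banach spaces (see also Boţ [2]). For locally convex spaces, Voisei [16] announced sum theorems in which reflexivity is replaced by the weak compactness of the closed convex hull of a domain or a range. In a reflexive locally convex space those hypotheses amount to the boundedness of a domain or a range. Whether such restrictions can ever be dropped is the subject of the following statement.

> **(R)** A reflexive locally convex space with a Schauder basis has the sum property if and only if it is a Banach space.

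We prove that (R) is false under $\diamondsuit$ (Theorem 6) and true under $\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$ (Theorem 7). So (R) is independent of ZFC, if ZFC is consistent. The counterexample is a separable Montel space, and therefore has no infinite-dimensional normable subspace. The results of [16] motivate the problem but are not used in the proofs.

Locally convex spaces (LCS for short) are real and Hausdorff. A *barrel* is a closed, absolutely convex, absor/bing set. A *Montel space* is a barreled LCS whose bounded sets are relatively compact. Montel spaces are reflexive, and reflexive spaces are barreled.

Operators are identified with their graphs. We use the following notation.

- $(x,x^*)$ is *monotonically related* (m.r.) to $A$ if $\langle x-a,x^*-a^*\rangle\ge0$ for all $(a,a^*)\in A$.
- $z\cdot z':=\langle x,x'^*\rangle+\langle x',x^*\rangle$ for $z=(x,x^*)$ and $z'=(x',x'^*)$ in $Z:=X\times X^*$.
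- $\varphi_A(z):=\sup\{z\cdot(a,a^*)-\langle a,a^*\rangle\mid(a,a^*)\in A\}$ is the Fitzpatrick function [8]. Thus $(x,x^*)$ is m.r. to $A$ exactly when $\varphi_A(x,x^*)\le\langle x,x^*\rangle$.
- $f^*$ and $\partial f$ are the conjugate and the subdifferential of $f$, and $N_C$ is the normal cone of $C$.

The normal cone of a closed half-space is maximal monotone. We say that $X$ has the *half-space sum property* if the conclusion in the sum property holds whenever $B$ is such a normal cone.

A *Schauder basis* of $X$ is a sequence $(e_n)_{n\ge1}$ such that each $x\in X$ has a unique expansion $x=\sum x(n)e_n$, with continuous coefficient functionals $e_n^*$. For $y\in X^*$ put $y(n):=\langle e_n,y\rangle$. Then $X$ and $X^*$ are sequence spaces, and $\langle x,y\rangle=\sum x(n)y(n)$.

Intervals are finite intervals of $\mathbb N$, and $I<I'$ means $\max I<\min I'$. For arbitrary real sequences $x,y$ put
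$$P_Ix:=\sum_{n\in I}x(n)e_n,\qquad \kappa(x,y):=\sup_I\Big|\sum_{n\in I}x(n)y(n)\Big|.$$
The function $\kappa$ is finite on $X\times X^*$. A *block sequence* is a sequence of nonzero vectors $v_j$ supported in intervals $I_j$ with $\{1\}<I_1<I_2<\cdots$. Note that we keep the first coordinate free.

We use three set-theoretic principles.

- $\diamondsuit$: for any countable set $\Lambda$ there are sets $\mathcal A_\delta\subset\delta\times\Lambda$, $\delta<\omega_1$, such that for every $\mathcal A\subset\omega_1\times\Lambda$ the set of $\delta$ with $\mathcal A\cap(\delta\times\Lambda)=\mathcal A_\delta$ meets every closed unbounded subset of $\omega_1$.
- OCA: a graph on a separable metric space whose edge relation is open either has an uncountable clique, or its vertex set is a countable union of sets containing no edge.
- $\mathrm{MA}_{\aleph_1}$: in a partial order with the countable chain condition (ccc), any $\aleph_1$ dense sets are met by one filter.

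The principle $\diamondsuit$ holds in the constructible universe and implies $2^{\aleph_0}=\aleph_1$ (see [9]). If ZFC is consistent, then so is $\mathrm{ZFC}+\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$ (Todorčević [13]; see also [14]).

## 2 Sums and factorization

This section uses only ZFC. Let $X$ be a LCS with a Schauder basis. We say that $X$ has the *factorization property* if, for every block sequence $(v_j)$ and every summable sequence of positive numbers $a_j$, there are
$$x=\sum_{j\ge1}t_jv_j\in X,\quad y\in X^*\qquad\text{with}\qquad t_j\langle v_j,y\rangle=a_j\quad(j\ge1).\tag{1}$$
This is an analogue of Lozanovskii's factorization in Banach function spaces [10].

The next proof uses a monotone set that follows a Lipschitz curve in $\ell^2$ with one point removed. That device comes from the Banach space counterexamples [17, 2].

**Proposition 1.** *A LCS with a Schauder basis and the half-space sum property has the factorization property.*

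*Proof.* Let $c:=(\sqrt{a_j})\in\ell^2$. Choose increasing finite truncations $c^k$ of $c$ with $c^0=0$ and $\|c-c^k\|\le2^{-k}\|c\|$. The polygonal line through them has finite length. Let $\rho(\tau)$ be its point at arc length $|\tau|$ from the endpoint $c$, and put $\rho(\tau):=0$ beyond the other endpoint. Then $\rho:\mathbb R\to\ell^2$ is 1-Lipschitz, $\rho\ge0$, $\rho(0)=c$, and $\rho(\tau)$ is finitely supported for $\tau\ne0$.

Put $v_0:=e_1$ and $v_0^*:=e_1^*$. For $j\ge1$ choose $v_j^*\in X^*$ supported in $I_j$ with $\langle v_j,v_j^*\rangle=1$. The elements of $X$ of the form $x=\sum_{j\ge0}t_jv_j$ make up a closed subspace $L$. For such $x$ and any $y\in X^*$ we have $\langle x,y\rangle=\sum_{j\ge0}t_js_j$, where $s_j:=\langle v_j,y\rangle$.

Let $G$ be the set of $(x,y)\in L\times X^*$ such that $x$ is finitely supported and
$$s_0=t_0\ne0,\qquad t_j\ge0\ge s_j,\qquad t_js_j=-\rho_j(t_0)^2\quad(j\ge1).$$
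For two points of $G$ and $j\ge1$, the arithmetic-geometric mean inequality gives
$$(t_j-t_j')(s_j-s_j')\ge-\big(\rho_j(t_0)-\rho_j(t_0')\big)^2.$$
The term with $j=0$ equals $(t_0-t_0')^2$. Since $\rho$ is 1-Lipschitz, $G$ is monotone.

Let $A$ be a maximal monotone extension of $G$ and let $C:=\{x\mid x(1)\le0\}$. Then $D(A)$ meets both $\operatorname{int}C$ and $X\setminus C$. If it missed the boundary of $C$, then $A+N_C$ would be a proper subset of $A$, contrary to the hypothesis. So some $(x,y)$ with $x(1)=0$ is m.r. to $G$.

Because $G+(\{0\}\times L^\perp)=G$, we have $x\in L$. Let $t_j,s_j$ be the coordinates of $(x,y)$. If $\rho(\tau)=0$ and $\lambda\ge0$, then $G$ contains $(\tau v_0+\lambda v_j,\tau v_0^*)$ and $(\tau v_0,\tau v_0^*-\lambda v_j^*)$. Letting $\lambda\to\infty$ gives $t_j\ge0\ge s_j$ for $j\ge1$. Put $R_j:=\sqrt{-t_js_j}$. Then $R\in\ell^2$, since $\sum t_js_j$ converges.

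Fix $\tau\ne0$ and test $(x,y)$ against points of $G$ with $t_0'=\tau$. Where $\rho_j(\tau)=0$, take $t_j'=s_j'=0$. For each of the finitely many other indices,
$$\inf_{t'>0}(t_j-t')\big(s_j+\rho_j(\tau)^2/t'\big)=-\big(R_j-\rho_j(\tau)\big)^2.$$
It follows that $\|R-\rho(\tau)\|^2\le\tau(\tau-s_0)$. Letting $\tau\to0$ gives $R=c$. Hence $(x,-y)$ satisfies (1). $\square$

When $X$ has the factorization property, we can apply (1) to $v_j=e_{j+1}$ and adjust the first coordinates. This gives $x^\circ\in X$ and $y^\circ\in X^*$ with no zero coordinate. We keep this notation below.

Call a set $\Sigma\subset X\times X^*$ *uniform* if $\sup\{\kappa(x,y')\mid(x,y),(x',y')\in\Sigma\}<\infty$.

**Proposition 2.** *Let $X$ be a LCS with a Schauder basis and the factorization property. If $X\times X^*$ is a countable union of uniform sets, then $X$ has a bounded barrel.*

*Proof.* Let $\Sigma_i$ be the uniform sets and put $Y_i:=\operatorname{Pr}_{X^*}(\Sigma_i)\cup\{y^\circ\}$. After splitting each $\Sigma_i$ into countably many parts, we may assume that $\kappa(x^\circ,\cdot)$ is bounded on $Y_i$. Define
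$$p_i(x):=\sup_{y\in Y_i}\kappa(x,y)\in[0,\infty].$$
This is a lower semicontinuous extended seminorm with $p_i(x)=\sup_Ip_i(P_Ix)$. By the choice of $x^\circ$ and $y^\circ$, it is a finite norm on the finitely supported vectors. If $(x,y)\in\Sigma_i$, then $p_i(x)<\infty$ and $|\langle\cdot,y\rangle|\le p_i$.

Suppose that for every $i$ one of the following holds:

(a) $p_i(x^i)=\infty$ for some $x^i\in X$;

(b) some $y^i\in X^*$ is unbounded on the finitely supported $v$ with $p_i(v)\le1$.

In both cases, deleting a fixed initial set of coordinates changes the relevant quantities by a bounded amount. We can therefore construct a block sequence $(v_j)$ such that each $i$ has infinitely many $j$ with
$$v_j=P_{I_j}x^i,\ \ p_i(v_j)\ge4^j\quad\text{in case (a)},\qquad p_i(v_j)\le1,\ \ |\langle v_j,y^i\rangle|\ge4^j\quad\text{in case (b)}.$$
Take $(x,y)$ as in (1) with $a_j=2^{-j}$, and choose $i$ with $(x,y)\in\Sigma_i$. In case (a), infinitely many $j$ satisfy
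$$2^j\le p_i(t_jv_j)\,|\langle v_j,y\rangle|\le p_i(x)\,\kappa(x^i,y).$$
In case (b), infinitely many $j$ satisfy
$$2^j\le|\langle t_jv_j,y^i\rangle|\,|\langle v_j,y\rangle|\le\kappa(x,y^i).$$
Both are impossible.

So (a) and (b) both fail for some $i$. Then $\{p_i\le1\}$ is a barrel. Passing to the limit in the basis expansion shows that every $y\in X^*$ is bounded on it. Hence it is bounded. $\square$

## 3 Two set-theoretic results

For $u\in\mathbb R^{\mathbb N}$, let $H_u$ be the Hilbert space of sequences with
$$\|x\|_u^2:=\sum_ne^{2u(n)}x(n)^2<\infty.$$
Its dual under the pairing $\sum x(n)y(n)$ is $H_{-u}$.

Our first result builds a space between an increasing and a decreasing chain of spaces $H_u$. The weights are chosen in the manner of a destructible gap. For the construction of such gaps from $\diamondsuit$, see Dow [6].

**Theorem 3.** *Assume $\diamondsuit$. Let $\mathcal K$ be a nonempty family of at most $\aleph_1$ maps, each assigning to every $u\in\mathbb Z^{\mathbb N}$ a compact set $K(u)\subset H_u\times H_{-u}$. There is a complete Montel space $X\subset\mathbb R^{\mathbb N}$, with the unit vectors as an unconditional Schauder basis, that has the following properties.*

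*(i) Every $S\subset Z\times\mathbb R$ has a countable subset $S_0$ such that*
$$\sup_{(a,t)\in S}(z\cdot a-t)=\sup_{(a,t)\in S_0}(z\cdot a-t)\quad\text{for all }z\in Z.$$

*(ii) For every $K\in\mathcal K$ and every countable $D\subset Z$, there is $u\in\mathbb Z^{\mathbb N}$ such that $D\subset H_u\times H_{-u}$ and $K(u)$ is a bounded subset of $X\times(X^*,w^*)$.*

*Proof.* Call a positive sequence tending to $\infty$ a *width*. We use three elementary facts.

- A compact subset of $H_u$ has uniformly small tails, so it is bounded in $H_{u+h}$ for some width $h$.
- If $x\notin H_u$, then $x\notin H_{u-h}$ for some width $h$.
- Given countably many widths $h_i$, some width is $o(h_i)$ for every $i$.

The first two conclusions persist when $h$ is replaced by an eventually smaller width.

Enumerate, with indices $\gamma<\omega_1$, the maps $K_\gamma\in\mathcal K$, all real sequences $x^\gamma$, and all countable sets $S^\gamma$ of finitely supported sequences.

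*Step 1: boxes.* We shall define $u_\alpha\in\mathbb Z^{\mathbb N}$ and widths $h_\alpha$, for $\alpha<\omega_1$, so that
$$|u_\beta-u_\alpha|+h_\beta=o(h_\alpha)\qquad(\alpha<\beta).\tag{2}$$
For $k\in\mathbb N$ and a finite integer sequence $s$ of length $|s|$, the *box* of level $\alpha$ with stem $s$ is
$$Q(\alpha,k,s):=\{u\in\mathbb Z^{\mathbb N}\mid u\text{ extends }s,\ \ |u(n)-u_\alpha(n)|\le h_\alpha(n)/k\text{ for }n>|s|\}.$$
Boxes are nonempty and compact in $\mathbb Z^{\mathbb N}$. By (2), if $u\in Q(\alpha,k,s)$ and $(\alpha',k')\ge(\alpha,k)$ lexicographically, then
$$Q(\alpha',k',u|_{[1,N]})\subset Q(\alpha,k,s)\quad\text{for all large }N.\tag{3}$$
In particular, two intersecting boxes contain a common box whose level is the larger of their levels and whose stem is as long as we wish.

Fix a $\diamondsuit$-sequence $(\mathcal A_\delta)$ for $\Lambda=\mathbb N\times\mathbb Z^{<\mathbb N}$, and view $\mathcal A_\delta$ as a family of boxes of level below $\delta$. Call $\delta>0$ *active* if every box of level below $\delta$ meets a member of $\mathcal A_\delta$. Besides (2), we shall arrange that
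$$\text{every finite modification of }u_\beta\text{ in }\mathbb Z^{\mathbb N}\text{ lies in }\textstyle\bigcup\mathcal A_\delta,\ \text{ for all active }\delta\le\beta.\tag{4}$$
A box of level $\beta$ contains a finite modification of $u_\beta$. So (4) implies that it meets a member of $\mathcal A_\delta$.

*Step 2: the recursion.* Put $u_0:=0$ and $h_0(n):=n$. At stage $\beta>0$ we consider only boxes of level below $\beta$. Call a property of $u$ *dense* if every box contains a box all of whose points have it. The following countably many properties are dense.

(A) For $\alpha<\beta$ and $k\in\mathbb N$: eventually $|u-u_\alpha|\le h_\alpha/k$. This follows from (2) and (3).

(B) For active $\delta\le\beta$ and a finite sequence $s$: overwriting the first $|s|$ entries of $u$ by $s$ gives a point of $\bigcup\mathcal A_\delta$.

To see this, start with a box whose stem has length at least $|s|$. Overwriting maps it bijectively onto another box. That box meets a member of $\mathcal A_\delta$, because $\delta$ is active and (4) holds at earlier stages. Take a box with a long stem inside the intersection and restore the original first $|s|$ entries.

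(C) For $m\in\mathbb N$ and $\gamma<\beta$ such that $x^\gamma$ lies in no $H_{u_\alpha+h_\alpha/k}$ with $\alpha<\beta$, $k\in\mathbb N$: $\|x^\gamma\|_u>m$.

Indeed, let $w\in Q(\alpha,k,s)$ equal $u_\alpha+\lfloor h_\alpha/k\rfloor$ beyond the stem. Then $\|x^\gamma\|_w=\infty$, so $Q(\alpha,k,w|_{[1,N]})$ works for large $N$.

(D) For $m\in\mathbb N$ and $\gamma<\beta$ such that $S^\gamma$ is unbounded in every $H_{-u_\alpha+h_\alpha/k}$ with $\alpha<\beta$, $k\in\mathbb N$: $\sup_{y\in S^\gamma}\|y\|_{-u}>m$. The argument is that of (C), with $u_\alpha-\lfloor h_\alpha/k\rfloor$.

A decreasing sequence of boxes has nonempty intersection. So some $u_\beta$ has all these properties, and (4) holds for it. For each $\gamma$ occurring in (D), the uniform boundedness principle gives a vector of $H_{u_\beta}$ whose pairings with $S^\gamma$ are unbounded. By the three facts above, we can choose $h_\beta$ so that (2) holds and

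(a) $K_\gamma(u_\beta)$ is bounded in $H_{u_\beta+h_\beta}\times H_{-u_\beta+h_\beta}$ for all $\gamma<\beta$;

(b) $x^\gamma\notin H_{u_\beta-h_\beta}$ for every $\gamma$ occurring in (C);

(c) for every $\gamma$ occurring in (D), some vector of $H_{u_\beta+h_\beta}$ has unbounded pairings with $S^\gamma$.

*Step 3: the space.* For $\alpha<\beta$ and $k\in\mathbb N$, condition (2) gives continuous inclusions
$$H_{u_\alpha+h_\alpha/k}\subset H_{u_\beta+h_\beta}\subset H_{u_\beta}\subset H_{u_\beta-h_\beta}\subset H_{u_\alpha-h_\alpha},\tag{5}$$
the last of which is compact. The same holds with $-u_\alpha,-u_\beta$ in place of $u_\alpha,u_\beta$. Define
$$X:=\bigcap_{\alpha<\omega_1}H_{u_\alpha-h_\alpha},$$
with the topology given by the norms of these spaces. Then $X$ is complete and the unit vectors form an unconditional Schauder basis. By (5), its bounded sets are relatively compact. Moreover,
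$$X^*=\bigcup_\alpha H_{-u_\alpha+h_\alpha},\qquad X=\bigcup_\alpha H_{u_\alpha+h_\alpha}.\tag{6}$$
The first equality holds because the defining norms are directed and $X$ is dense in each $H_{u_\alpha-h_\alpha}$. In the second, $\supset$ follows from (5). If $x^\gamma$ is outside the union, then $\gamma$ occurs in (C) at stage $\gamma+1$, so $x^\gamma\notin X$ by (b).

To see that $X$ is barreled, let $M\subset X^*$ be weak-star bounded. The space $X$ is stable under bounded coordinatewise multipliers. Hence, for $x\in X$, the set $\{(x(n)y(n))_n\mid y\in M\}$ is weakly bounded, and so norm bounded, in $\ell^1$. Thus the set of all truncations of members of $M$ is weak-star bounded.

For each $N$ choose a countable dense subset of the set of truncations to $[1,N]$. The union of these subsets is some $S^\gamma$. If $M$ were not equicontinuous, then $\gamma$ would occur in (D) at stage $\gamma+1$. By (c), $S^\gamma$ would not be weak-star bounded, a contradiction. So $X$ is a Montel space.

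Property (ii) follows from (5), (6) and (a), on taking $u=u_\beta$ with $\beta$ large.

*Step 4: proof of (i).* We first show that every family of pairwise disjoint boxes is countable. Let $\mathcal A$ be a maximal such family. For each triple $(\alpha,k,s)$ choose a member of $\mathcal A$ that meets $Q(\alpha,k,s)$. The ordinals $\delta>0$ closed under these choices form a closed unbounded set. By $\diamondsuit$, for one of them $\mathcal A_\delta$ is the part of $\mathcal A$ of level below $\delta$. This $\delta$ is active. By (4), every box meets a member of $\mathcal A_\delta$. Hence $\mathcal A=\mathcal A_\delta$, which is countable.

Suppose that (i) fails for $S$. By recursion and passage to an uncountable subset, we find $\varepsilon>0$, points $(a_\xi,t_\xi)\in S$ and points $z_\xi\in Z$, for $\xi<\omega_1$, such that
$$z_\eta\cdot(a_\eta-a_\xi)-(t_\eta-t_\xi)\ge\varepsilon\qquad(\xi<\eta).\tag{7}$$
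Let $\theta:=\sqrt{\varepsilon/8}$. By (6), each $\xi$ has $\alpha=\alpha_\xi$ and $N_\xi$ with the following property: the $X$-components of $a_\xi,z_\xi$ have tails beyond $N_\xi$ of norm less than $\theta$ in $H_{u_\alpha+h_\alpha}$, and their $X^*$-components have such tails in $H_{-u_\alpha+h_\alpha}$.

Pass to an uncountable set on which $N_\xi=N$ is constant. By separability of finite-dimensional spaces, we may also assume that $t_\eta-t_\xi$ and the first $N$ coordinates together contribute less than $\varepsilon/2$ to the left side of (7).

Fix a stem $s$ of length $N$. For some $\xi<\eta$ the boxes $Q(\alpha_\xi,1,s)$ and $Q(\alpha_\eta,1,s)$ have a common point $w$. For these two indices, the $X$-tails have $\|\cdot\|_w<\theta$ and the $X^*$-tails have $\|\cdot\|_{-w}<\theta$. So the tails contribute at most $4\theta^2=\varepsilon/2$. This contradicts (7). $\square$

For the second result we need a discrete form of the moving-knife argument [7].

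**Lemma 4.** *Let $c^1,\dots,c^r$ be real sequences, let $M>0$, and let $J_i$ be intervals with $|\sum_{n\in J_i}c^i(n)|>(4r+1)M$. There are intervals $J_i'\subset J_i$ with $|\sum_{n\in J_i'}c^i(n)|>M$ such that any two of them are disjoint or are the same singleton.*

*Proof.* If $|c^i(n)|>M$ for some $n\in J_i$, put $J_i':=\{n\}$.

For every other $i$, cut $J_i$ from the left into successive shortest intervals whose sums exceed $M$ in absolute value. Each of these sums is at most $2M$ in absolute value, and the sum over the remainder is at most $M$. So there are more than $2r$ pieces. At least $r$ of them avoid the singletons already chosen, and we keep only those.

Among the leftmost pieces of the indices not yet served, choose one with the least right endpoint and assign it to its index. Delete the leftmost piece of each other unserved index. Their remaining pieces lie to the right of the chosen one. After at most $r$ rounds all indices are served. $\square$

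The factor $2^{\mathbb N}$ in the next proof is a device of Moore [11]. The overall strategy follows the use of OCA on gaps in [13].

**Theorem 5.** *Assume OCA and $\mathrm{MA}_{\aleph_1}$. If $X$ is a LCS with a Schauder basis and the factorization property, then $X\times X^*$ is a countable union of uniform sets.*

*Proof.* Give $T:=X\times X^*\times2^{\mathbb N}$ the separable metrizable topology of coordinatewise convergence. For $\sigma\ne\sigma'$ in $2^{\mathbb N}$, let $\Delta(\sigma,\sigma')$ be the first place where they differ. Join $(x,y,\sigma)$ and $(x',y',\sigma')$ by an edge if
$$\sigma\ne\sigma'\quad\text{and}\quad\max\{\kappa(x,y'),\kappa(x',y)\}>\Delta(\sigma,\sigma').$$
This relation is open, since $\kappa$ is lower semicontinuous and $\Delta$ is locally constant.

Suppose that $T=\bigcup_iT_i$, where no $T_i$ contains an edge. For a finite binary sequence $s$, let $\Sigma_{i,s}$ be the set of $z\in X\times X^*$ such that $\{\sigma\mid(z,\sigma)\in T_i\}$ is dense in the cylinder of $s$. By Baire's theorem these sets cover $X\times X^*$. If $(x,y),(x',y')\in\Sigma_{i,s}$, we can choose corresponding $\sigma,\sigma'$ extending $s0$ and $s1$. This gives $\kappa(x,y')\le|s|+1$. So each $\Sigma_{i,s}$ is uniform.

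By OCA, it remains to rule out a clique $W$ of size $\aleph_1$. Write its elements as $\xi=(x_\xi,y_\xi,\sigma_\xi)$.

*Step 1: rounding.* Let $d_n:=2^{-n}|x^\circ(n)|$. Choose $\hat x_\xi(n)\in d_n\mathbb Z$ within $d_n$ of $x_\xi(n)$. For $y\in X^*$ we have $\kappa(\hat x_\xi-x_\xi,y)\le\kappa(x^\circ,y)$, so $\kappa(\hat x_\xi,y)$ is finite. Passing to an uncountable subset, we may assume that for some $C\ge1$,
$$\kappa(x^\circ,y_\xi)\le C,\qquad\kappa(\hat x_\xi,y_\xi)\le C\qquad(\xi\in W).\tag{8}$$
Then, for $\xi\ne\eta$,
$$\max\{\kappa(\hat x_\xi,y_\eta),\kappa(\hat x_\eta,y_\xi)\}>\Delta(\sigma_\xi,\sigma_\eta)-C.\tag{9}$$

*Step 2: a partial order.* Let $V$ be the countable set of nonzero finitely supported vectors whose $n$th coordinate lies in $d_n\mathbb Z$ for every $n$. Given a finite or infinite block sequence $(I_j,v_j)$ in $V$, say that $j$ *witnesses* the ordered pair $(\xi,\eta)$ if
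$$P_{I_j}\hat x_\xi\in\mathbb Rv_j\qquad\text{and}\qquad|\langle P_{I_j}\hat x_\xi,y_\eta\rangle|>4^jC.$$
A *condition* consists of a finite set $F\subset W$ and a finite block sequence in $V$ such that any two distinct elements of $F$ are witnessed in some order. One condition extends another if its set contains the other set and its block sequence continues the other sequence.

We show that this order is ccc. Take uncountably many conditions. We may assume that they have the same block sequence $(I_j,v_j)_{j\le m}$ and that their sets $\{\xi_1,\dots,\xi_r\}$ have the same size. Let $N:=\max I_m$, with $N:=1$ if $m=0$. We may also assume that they share

- the restrictions of $\hat x_{\xi_i}$ to $[1,N]$, for $i\le r$;
- the set of triples $(j,i,l)$ such that $j$ witnesses $(\xi_i,\xi_l)$.

Put
$$M:=4^{m+r}C,\qquad E:=C\max_{i\le r}\sum_{n\le N}\frac{|\hat x_{\xi_i}(n)|}{|x^\circ(n)|}.$$
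Choose two of the conditions, with sets $\{\xi_i\}$ and $\{\xi_i'\}$, such that for every $i$ the sequences $\sigma_{\xi_i}$ and $\sigma_{\xi_i'}$ agree on an initial segment longer than $C+E+(4r+1)M$.

If $j\le m$ witnesses $(\xi_i,\xi_l)$, then it witnesses $(\xi_i',\xi_l')$. Since $P_{I_j}\hat x_{\xi_i}=P_{I_j}\hat x_{\xi_i'}$, it also witnesses $(\xi_i',\xi_l)$ and $(\xi_i,\xi_l')$. So only the pairs $\{\xi_i,\xi_i'\}$ with $\xi_i\ne\xi_i'$ need new witnesses.

By (9), each such pair has an ordering $(\xi,\eta)$ for which $c^i(n):=\hat x_\xi(n)y_\eta(n)$ has an interval sum exceeding $E+(4r+1)M$ in absolute value. By (8), the terms with $n\le N$ contribute at most $E$. Hence Lemma 4 applies with intervals to the right of $N$.

List the distinct intervals that it provides in increasing order as $I_{m+1},I_{m+2},\dots$. There are at most $r$ of them. If $I_j=\{n\}$, put $v_j:=d_ne_n$. Otherwise $I_j$ belongs to a single ordered pair $(\xi,\eta)$, and we put $v_j:=P_{I_j}\hat x_\xi$. By the choice of $M$, all the remaining pairs are now witnessed. This gives a common extension of the two conditions.

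*Step 3: an uncountable witnessed set.* Let $\pi_\xi$ be the condition with set $\{\xi\}$ and empty block sequence. There is a condition $\pi$ each of whose extensions is compatible with uncountably many $\pi_\xi$. Otherwise, the conditions compatible with only countably many $\pi_\xi$ would contain a maximal antichain. That antichain would be countable, so some $\pi_\xi$ would be incompatible with all of its members.

Well-order $W$ in type $\omega_1$. For each $\zeta\in W$, the conditions whose set contains some $\xi>\zeta$ are dense below $\pi$. By $\mathrm{MA}_{\aleph_1}$ we obtain an uncountable $W'\subset W$ and a single block sequence $(I_j,v_j)$ that witnesses, in some order, any two distinct elements of $W'$. If the block sequence is finite, continue it arbitrarily.

*Step 4: the contradiction.* Apply (1) to this block sequence with $a_j=2^{-j}$, obtaining $(x,y)$. There are $R<\infty$ and an uncountable $W''\subset W'$ such that $\kappa(\hat x_\xi,y)\le R$ and $\kappa(x,y_\xi)\le R$ for $\xi\in W''$.

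Suppose that $j$ witnesses a pair $(\xi,\eta)$ from $W''$. Both $P_{I_j}\hat x_\xi$ and $P_{I_j}x$ are multiples of $v_j$, so
$$2^jC<2^{-j}|\langle P_{I_j}\hat x_\xi,y_\eta\rangle|=|\langle P_{I_j}\hat x_\xi,y\rangle|\,|\langle P_{I_j}x,y_\eta\rangle|\le R^2.$$
Thus all such $j$ are at most some $j_0$.

Choose distinct $\xi,\eta\in W''$ such that, on $[1,\max I_{j_0}]$, the sequences $\hat x_\xi,\hat x_\eta$ agree and $y_\xi,y_\eta$ are so close that $|\langle P_{I_j}\hat x_\xi,y_\xi-y_\eta\rangle|\le1$ for $j\le j_0$. By (8), both $|\langle P_{I_j}\hat x_\xi,y_\eta\rangle|$ and $|\langle P_{I_j}\hat x_\eta,y_\xi\rangle|$ are at most $C+1<4^jC$ for these $j$. So this pair has no witness in either order, a contradiction. $\square$

## 4 Sum theorems

**Theorem 6.** *Assume $\diamondsuit$. There is an infinite-dimensional complete Montel space $X$ with an unconditional Schauder basis such that:*

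*(i) if $A,B:X\rightrightarrows X^*$ are maximal monotone and $D(B)-D(A)$ contains a positive multiple of every vector, then $A+B$ is maximal monotone; in particular, $X$ has the sum property;*

*(ii) $\partial f$ is maximal monotone for every proper lower semicontinuous convex function $f$ on $X$.*

*Proof.* We define the family $\mathcal K$ for Theorem 3 and then verify (i) and (ii). For $u\in\mathbb Z^{\mathbb N}$, let $J:H_u\to H_{-u}$ be the duality map, $(Jx)(n)=e^{2u(n)}x(n)$.

*Step 1: maps attached to sums.* Fix countable sets $A_0,B_0\subset\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$. Put $K(u):=\{0\}$ unless both are monotone subsets of $H_u\times H_{-u}$ and their domains meet. In that case choose maximal monotone extensions $\tilde A,\tilde B$ in $H_u\times H_{-u}$.

We use the approximation scheme of Brézis, Crandall and Pazy [4], together with a uniform boundedness argument as in [1]. The sum of $\tilde A$ and a Yosida approximation of $\tilde B$ is maximal monotone. By Minty's theorem (see [3, Chapter II] for both facts), for each $k\in\mathbb N$ there are $(a_k,a_k^*)\in\tilde A$ and $(b_k,b_k^*)\in\tilde B$ with
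$$Ja_k+a_k^*+b_k^*=0,\qquad b_k^*=kJ(a_k-b_k).$$
If $(a,a^*)$ is m.r. to $(a_k,a_k^*)$ and $(b,b^*)$ is m.r. to $(b_k,b_k^*)$, adding the two inequalities gives
$$\|a_k\|_u^2+k\|a_k-b_k\|_u^2+\langle b-a,b_k^*\rangle\le\langle a,Ja_k\rangle+\langle a-a_k,a^*\rangle+\langle b-b_k,b^*\rangle.\tag{10}$$
Taking $a=b\in D(A_0)\cap D(B_0)$ shows that $(a_k)$ and $(b_k)$ are bounded in $H_u$.

*Case I: $(b_k^*)$ has a bounded subsequence.* Along it $a_k-b_k\to0$, and monotonicity gives
$$\|a_k-a_l\|_u^2\le-\langle(a_k-b_k)-(a_l-b_l),b_k^*-b_l^*\rangle\to0.$$
So $a_k$ and $b_k$ converge in norm to some $x$ along this subsequence. Taking weak limits of $a_k^*$ and $b_k^*$ along a further subsequence, we get
$$(x,a^*)\in\tilde A,\qquad(x,b^*)\in\tilde B,\qquad a^*+b^*=-Jx.\tag{11}$$
Put $K(u):=\{(x,a^*),(x,b^*)\}$.

*Case II: $\|b_k^*\|_{-u}\to\infty$.* Let $\mu_k:=1+\|b_k^*\|_{-u}^{1/2}$. By the uniform boundedness principle there is $v\in H_u$ with
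$$\sup_k\,\langle v,b_k^*\rangle/\mu_k=\infty.\tag{12}$$
Choose $\varepsilon_k>0$ such that $\varepsilon_k(a_k,a_k^*)\to0$ and $\varepsilon_k(b_k,b_k^*)\to0$. Let $K(u)$ consist of $0$, $(v,0)$, and the four null sequences
$$\varepsilon_k(a_k,a_k^*),\qquad\varepsilon_k(b_k,b_k^*),\qquad\mu_k^{-1}(a_k,Ja_k),\qquad\mu_k^{-1}(b_k,0).$$
This set is compact.

*Step 2: maps attached to functions.* Fix a countable set $E\subset\mathbb R^{\mathbb N}\times\mathbb R$. If $E\subset H_u\times\mathbb R$, let $g$ be the greatest lower semicontinuous convex function on $H_u$ whose epigraph contains $E$. If $g$ is proper, let $x$ minimize $g+\frac12\|\cdot\|_u^2$ and put $K(u):=\{(x,-Jx)\}\subset\partial g$. In all other cases put $K(u):=\{0\}$.

Steps 1 and 2 define at most $2^{\aleph_0}=\aleph_1$ maps. Let $X$ be the space that Theorem 3 provides for them. The pairings on $X\times X^*$ and on $H_u\times H_{-u}$ are given by the same series.

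*Step 3: proof of (i).* By translation, it suffices to show that $(0,0)\in A+B$ whenever $(0,0)$ is m.r. to $A+B$.

By Theorem 3(i), there are countable sets $A_0\subset A$ and $B_0\subset B$ with $\varphi_{A_0}=\varphi_A$ and $\varphi_{B_0}=\varphi_B$. Thus every point of $Z$ that is m.r. to $A_0$ belongs to $A$, and likewise for $B$. Since $0\in D(B)-D(A)$, we may assume that $D(A_0)$ meets $D(B_0)$.

Let $K$ be the map attached to $(A_0,B_0)$, and choose $u$ by Theorem 3(ii) with $D=A_0\cup B_0$. Then $\tilde A\cap Z\subset A$ and $\tilde B\cap Z\subset B$.

Suppose that Case II occurs for this $u$. Then $v\in X$, $(a_k,a_k^*)\in A$ and $(b_k,b_k^*)\in B$. Choose $t>0$, $(a,a^*)\in A$ and $(b,b^*)\in B$ with $b-a=tv$. The computation that gave (10) is valid in $X\times X^*$, so (10) holds for these points. Since $K(u)$ is bounded in $X\times(X^*,w^*)$, its right side is $O(\mu_k)$. This contradicts (12).

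So Case I occurs, and (11) gives $(x,-Jx)\in A+B$. Since $(0,0)$ is m.r. to $A+B$, we have $-\|x\|_u^2\ge0$. Hence $x=0$ and $(0,0)\in A+B$.

*Step 4: proof of (ii).* Again we may assume that $(0,0)$ is m.r. to $\partial f$. By Theorem 3(i), there are countable sets $F\subset\operatorname{dom}f$ and $G\subset\operatorname{dom}f^*$ such that
$$f^*(y)=\sup_{x\in F}\big(\langle x,y\rangle-f(x)\big),\qquad f(x)=\sup_{y\in G}\big(\langle x,y\rangle-f^*(y)\big)$$
on $X^*$ and $X$, respectively. Let $K$ be the map attached to $E=\{(x,f(x))\mid x\in F\}$. Choose $u$ with $F\times G\subset H_u\times H_{-u}$ and $K(u)\subset Z$.

For $y\in G$, the function $\langle\cdot,y\rangle-f^*(y)$ is a continuous affine minorant of $g$. So $g$ is proper and $f\le g$ on $X\cap H_u$. Also $g^*=f^*$ on $X^*\cap H_{-u}$. Therefore the point $(x,-Jx)\in K(u)$ satisfies
$$f(x)+f^*(-Jx)\le g(x)+g^*(-Jx)=\langle x,-Jx\rangle,$$
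and so it belongs to $\partial f$. As in Step 3, $x=0$, and hence $(0,0)\in\partial f$. $\square$

The space in Theorem 6 has no bounded barrel. So it is neither a Banach space in its Mackey topology nor a dual Banach space paired with its predual. Part (ii) may be compared with the questions about these two classes in [5, p. 606] and [15].

**Theorem 7.** *Assume OCA and $\mathrm{MA}_{\aleph_1}$. Let $X$ be a LCS with a Schauder basis and the half-space sum property. Then $X$ has a bounded barrel. In particular, if $X$ is barreled then it is normable, and if $X$ is reflexive then it is a Banach space.*

*Proof.* Apply Proposition 1, Theorem 5 and Proposition 2, in this order. In a barreled space a bounded barrel is a bounded neighborhood of $0$, so its gauge is a norm defining the topology. A reflexive space is barreled, and a reflexive normed space is complete. $\square$

**Corollary 8.** *If ZFC is consistent, then each of the following statements is independent of ZFC:*

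*(a) a reflexive LCS with a Schauder basis has the sum property if and only if it is a Banach space;*

*(b) the sum property fails in every infinite-dimensional Montel space with a Schauder basis.*

*Proof.* An infinite-dimensional Montel space is reflexive and not normable. So both statements are false under $\diamondsuit$, by Theorem 6. Both are true under $\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$, by Theorem 7 and Rockafellar's theorem [12]. Each of these two hypotheses is consistent relative to ZFC. $\square$

*Remark 9.* The proof of Theorem 7 uses the basis throughout, through the expansion $\langle x,y\rangle=\sum x(n)y(n)$. We do not know whether its conclusion holds, under the same axioms, for spaces without a basis.
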